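\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GE}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ST}{\mathcal{S}_{\lambda}}
\newcommand{\CL}{\mathcal{C}_{\lambda}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof and a Correction of the Generalization\\
Error Bound for Model-based Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based networks for sparse recovery alternate learned linear maps with
soft-thresholding. Shultzman, Azar, Rodrigues and Eldar bounded the generalization
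error of such networks by a product of weight norms, minus a term for each
thresholding layer. Their argument treats the samples one at a time and examines
nine cases for each. We obtain the subtracted terms by evaluating a maximum at a
single point and adding two inequalities. We also show that their main theorem is
false as printed, because it drops the biases of the hidden layers. Our proof gives
the printed conclusion under a symmetry condition that the original proof uses
tacitly. Without that condition it gives the same conclusion with one constant
enlarged, and the enlarged constant is optimal up to an absolute factor.
\end{abstract}

\section{Introduction}

Unrolling an iterative algorithm turns each iteration into a layer with trainable
weights. The basic example is the learned iterative shrinkage and thresholding
algorithm (ISTA) of \citet{GL}, and the same construction applies to the
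alternating direction method of multipliers (ADMM). In both networks the
nonlinearity is the soft threshold.

\citet{SARE} asked how this nonlinearity affects the generalization error (GE).
They observed that a threshold $\lambda$ lowers the Rademacher complexity (RC) on
$m$ samples by $\lambda T/m$, where $T$ is an expected number of threshold
crossings. Their main result, Theorem~3, accumulates these reductions over the
layers of an ISTA network.

That theorem cannot be proved exactly as printed. It fails for a network with ten
layers, two neurons per layer and unit norm bounds. Here we give a short proof of
a corrected statement, which keeps the hypotheses, the subtracted terms and their
ranges, and changes only the constant that measures the input.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the reduction in RC with no case analysis and no induction over the
samples (Lemma~\ref{lem:st}). The proof gives a closed formula for $T$.

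\item We deduce the ISTA bound from one recursion (Theorem~\ref{thm:ista}),
without convex hulls or a separate estimate for the first layer. For symmetric
hidden layers it is the printed bound. The ADMM bound follows in the same way
(Theorem~\ref{thm:admm}).

\item We show that for general biases the correction is necessary and has the
right size (Propositions~\ref{prop:depth} and~\ref{prop:width}).
\end{itemize}
The estimation error bounds of \citet{SARE} are not considered here.

\subsection{Related Work}

Bounding the RC one layer at a time under $L_1$ constraints on the rows goes back
at least to \citet{BM}. \citet[Theorem~12]{NTS} showed that no factor of two is
lost per layer when the activation is odd. The maximum-norm quantity that we
propagate appears in \citet[Lemma~2]{GRS} and, for odd activations, in
\citet{Truong}. Our recursion follows these works, which have no subtracted term.
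For unrolled networks, \citet{BRS} and \citet{SBR} use covering numbers and obtain
bounds that depend on the dimension; see also the survey of \citet{CMR}.

The subtracted term, and its interpretation through crossings, are due to
\citet{SARE}. Their result is reviewed by \citet{Survey}. We know of no other
proof of it and of no earlier correction.

Our proof of the reduction combines two familiar devices. Splitting a coordinate
into a clipped part and a remainder is a simple form of Talagrand's chopping maps
\citep[see][]{BL}. Adding two optimality conditions to show that a maximizer is
monotone is standard in mechanism design \citep{Myerson}.

We write $\|\bs W\|_\infty$ for the largest $L_1$ norm of a row of $\bs W$, so
that $\|\bs W\bs v\|_\infty\le\|\bs W\|_\infty\|\bs v\|_\infty$. Scalar functions
act entrywise on vectors and elementwise on sets. The vector $\bs\epsilon$ is
uniform on $\{-1,1\}^m$.

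\section{Preliminaries}

\subsection{Network Architecture}

A sparse target $\bs x\in\R^{n_x}$ is to be recovered from
$\bs y=\bs A\bs x+\bs e$. For $\lambda>0$, the clipping and soft-thresholding maps
are
\[
\CL(t)=\max\{-\lambda,\min\{t,\lambda\}\},\qquad \ST(t)=t-\CL(t).
\]
Both are odd and nondecreasing. An ISTA network of depth $L$ computes
\begin{equation}\label{eq:ista}
\bs h^0=\ST(\bs b^0),\qquad \bs a^l=\bs W^l\bs h^{l-1}+\bs b^l,\qquad
\bs h^l=\ST(\bs a^l),\qquad 1\le l\le L .
\end{equation}
In \citet{SARE} every bias $\bs b^l$ equals $\bs b=\bs A^T\bs y$. We allow any
fixed bounded measurable functions of $\bs y$. As in that paper,
$\|\bs h^0\|_1\le B_0$, and the weights range over the compact set $\mathcal W$
given by $\|\bs W^l\|_\infty\le B_l$ and $\|\bs W^1\|_2\le B_1$, where $B_l>0$.
The outputs $\bs h^L$ form the class $\HH_I^L$. We put $P_l=B_1\cdots B_l$ and
$P_0=1$.

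An ADMM network with step size $\gamma>0$ starts from $\bs z^0=\bs u^0=\bs 0$ and
computes
\begin{equation}\label{eq:admm}
\bs h_A^l=\bs W^l(\bs z^{l-1}+\bs u^{l-1})+\bs b,\quad
\bs z^l=\ST(\bs h_A^l-\bs u^{l-1}),\quad
\bs u^l=\bs u^{l-1}-\gamma(\bs h_A^l-\bs z^l).
\end{equation}
Its outputs $\bs h_A^L$, for weights in $\mathcal W$, form the class $\HH_A^L$.

\subsection{Generalization Error}

The loss is $\Loss(\bs h,\bs x)=n_x^{-1}\sum_j\ell(h_j,x_j)$, where $\ell$ is
$1$-Lipschitz in its first argument. Let $L_{\mathcal D}(\bs h)$ be the expected
loss, assumed finite, and let $L_S(\bs h)$ be the average loss on an i.i.d.\
sample $S=\{(\bs x_i,\bs y_i)\}_{i=1}^m$. The GE of a class $\HH$ is
\[
\GE(\HH)=\E_S\sup_{\bs h\in\HH}\big(L_{\mathcal D}(\bs h)-L_S(\bs h)\big).
\]

\subsection{Rademacher Complexity based Bounds}

For a nonempty compact set $F\subset\R^m$, let
$r(F)=\E_{\bs\epsilon}\max_{\bs f\in F}\ip{\bs\epsilon}{\bs f}$. This is $m$ times
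the RC, and it is nonnegative.

Fix the sample, and let $\bs v$ be any of the vectors computed by a network. The
values of its $j$th entry, and of all its entries with both signs, form the
compact sets
\[
F_j(\bs v)=\big\{(v_j(\bs y_i))_{i=1}^m:\text{weights in }\mathcal W\big\},
\qquad F(\bs v)=\bigcup_j\big(F_j(\bs v)\cup-F_j(\bs v)\big).
\]
We measure $\bs v$ in two ways:
\[
R(\bs v)=\frac1{n_x}\sum_j r(F_j(\bs v)),\qquad
N(\bs v)=r(F(\bs v))
=\E_{\bs\epsilon}\max_{\mathcal W}\Big\|\sum_i\epsilon_i\bs v(\bs y_i)\Big\|_\infty .
\]
By these definitions $N$ is a seminorm, and
\begin{equation}\label{eq:rules}
0\le R(\bs v)\le N(\bs v),\qquad N(\bs W^l\bs v)\le B_lN(\bs v).
\end{equation}
If $\bs c$ does not depend on the weights, then $\sum_i\epsilon_i\bs c(\bs y_i)$
has mean zero and mean squared $L_2$ norm $\sum_i\|\bs c(\bs y_i)\|_2^2$. Hence
\begin{equation}\label{eq:fixed}
R(\bs v+\bs c)=R(\bs v),\qquad N(\bs c)\le\sqrt m\,\max_i\|\bs c(\bs y_i)\|_2 .
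\end{equation}

Finally, symmetrization and contraction \citep[Lemmas~26.2 and~26.9]{SSBD} give,
for a network with output $\bs h$ and class $\HH$,
\begin{equation}\label{eq:sym}
\GE(\HH)\le\frac2m\,\E_S R(\bs h).
\end{equation}
This textbook inequality serves only to remove the loss. For completeness it is
proved in Section~\ref{app:standard}.

\section{Generalization Error Bounds}

Let $F\subset\R^m$ be nonempty and compact. For each $\bs\epsilon$, choose
$\bs f^{\bs\epsilon}\in F$ to maximize $\ip{\bs\epsilon}{\ST(\bs f)}$, breaking
ties by maximizing $\ip{\bs\epsilon}{\CL(\bs f)}$. Define
\begin{equation}\label{eq:T}
T(F)=\frac1\lambda\,\E_{\bs\epsilon}\ip{\bs\epsilon}{\CL(\bs f^{\bs\epsilon})}.
\end{equation}
Any remaining ties do not affect this number. Let $u_i$ and $v_i$ be the $i$th
entry of $\bs f^{\bs\epsilon}$ when $\epsilon_i$ is set to $+1$ and to $-1$,
respectively. They are functions of the other signs.

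\begin{lemma}[Reduction by soft-thresholding]\label{lem:st}
For every nonempty compact $F\subset\R^m$,
\[
r(\ST(F))\le r(F)-\lambda T(F),\qquad
\sum_{i=1}^m\Pr(u_i>\lambda,\ v_i<-\lambda)\le T(F)\le m .
\]
\end{lemma}

The first inequality comes from evaluating the maximum in $r(F)$ at
$\bs f^{\bs\epsilon}$. The lower bound on $T(F)$ holds because raising
$\epsilon_i$ cannot lower the $i$th entry of the maximizer. The proof is in
Section~\ref{app:lemma}. The reduction can be exact: for
$F=\{(t,\dots,t):|t|\le M\}$ with $M>\lambda$, we have
$T(F)=\E|\sum_i\epsilon_i|$, $r(F)=MT(F)$ and $r(\ST(F))=(M-\lambda)T(F)$.

We now turn to ISTA networks. Call a layer \emph{symmetric} if, as the weights
vary, all its neurons range over the same class of functions and this class is
closed under negation. A layer with $\bs b^l=\bs 0$ is symmetric. Define
\[
\begin{array}{lll}
\beta_l=0, & T^{(l)}=n_x^{-1}\sum_jT(F_j(\bs a^l)), &
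\text{if $l=L$ or layer $l$ is symmetric},\\[4pt]
\beta_l=\sup_{\bs y}\|\bs b^l(\bs y)\|_2,\quad & T^{(l)}=T(F(\bs a^l)), &
\text{otherwise},
\end{array}
\]
where $\bs y$ ranges over the possible observations.

\begin{theorem}[GE bound for ISTA networks]\label{thm:ista}
For the networks \eqref{eq:ista}, set
\[
\bar B_0=B_0+\sum_{l=1}^{L-1}\frac{\beta_l}{P_l},\qquad
G_I^l=\frac{\bar B_0\prod_{k=1}^lB_k}{\sqrt m}
-\frac\lambda m\sum_{k=1}^lT^{(k)}\prod_{j=k+1}^lB_j\qquad(0\le l\le L).
\]
Then $T^{(l)}\in\big[0,\min\{mB_lG_I^{l-1}/\lambda,\ m\}\big]$ for $1\le l\le L$,
and
\[
\GE(\HH_I^L)\le2\,\E_SG_I^L .
\]
\end{theorem}

Theorem~3 of \citet{SARE} asserts this conclusion, for some $T^{(l)}$, with $B_0$
in place of $\bar B_0$. Its proof identifies the classes of all neurons in a
layer. It also equates the RC of that class with the RC of its absolutely convex
hull. For the RC without absolute values, this is valid when the class is closed
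under negation, but it fails for a single nonzero function. Thus that proof treats
the hidden layers as symmetric. When they are, $\bar B_0=B_0$ and
Theorem~\ref{thm:ista} gives the printed statement. For general biases with
$\|\bs b^l\|_2\le B_0$, we have $\bar B_0\le2B_0$ if all $B_l\ge2$, and
$\bar B_0\le LB_0$ if all $B_l\ge1$.

Mere existence of the $T^{(l)}$ is equivalent to the bound with $T^{(l)}=0$, which
is why we specify them. Our $T(F)$ need not equal the count constructed by
\citet{SARE}, which uses different maximizers. Section~\ref{app:standard} shows
that both theorems of this section also hold with their count.

For ADMM the constants are large enough to absorb the bias.

\begin{theorem}[GE bound for ADMM networks]\label{thm:admm}
For the networks \eqref{eq:admm}, assume $\|\bs b\|_2\le B_0$. Put
$\tilde\lambda=(1+\gamma)\lambda$, $\tilde B_l=(1+2\gamma)(B_l+2)$ and
$T^{(l)}=T(F(\bs h_A^l-\bs u^{l-1}))$, and let
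\[
G_A^0=\frac{B_0}{\sqrt m},\qquad
G_A^l=\tilde B_lG_A^{l-1}-\frac{\tilde\lambda T^{(l)}}m .
\]
Then $T^{(l)}\in\big[0,\min\{m\tilde B_lG_A^{l-1}/\tilde\lambda,\ m\}\big]$ and
$\GE(\HH_A^L)\le2\tilde B_L\,\E_SG_A^{L-1}$.
\end{theorem}

This is the bound reached in the proof of Theorem~4 of \citet{SARE}. The statement
of that theorem shifts the index of $G_A^l$ by one.

\section{Lower Bounds}

Since the $T^{(l)}$ are nonnegative, the printed ISTA theorem implies
\begin{equation}\label{eq:printed}
\GE(\HH_I^L)\le2B_0P_L/\sqrt m .
\end{equation}
We give two counterexamples, with proofs in Section~\ref{app:lower}. Both use the
original biases $\bs b^l=\bs A^T\bs y$ and the loss $\ell(u,v)=|u-v|$.

\begin{proposition}[Accumulation of the bias]\label{prop:depth}
Let $0<\lambda<1$ and $B_1,\dots,B_L>0$, and put $K=\sum_{l=0}^{L-1}1/P_l$. There
is a problem with $n_x=2$, $1$-sparse targets and
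$\|\bs h^0\|_1\le\|\bs b\|_1=1$ such that, for all $m$,
\[
\GE(\HH_I^L)\ge\frac{(1-\lambda)KP_L-\lambda}{2\sqrt{3m}} .
\]
The bias may be taken to be the same vector for all samples.
\end{proposition}

For $L=10$, $\lambda=0.1$ and $B_0=\dots=B_L=1$, the GE exceeds $2.5/\sqrt m$,
whereas \eqref{eq:printed} gives $2/\sqrt m$. For general $B_l$,
Theorem~\ref{thm:ista} applies to this example with $\bar B_0\le K$. Letting
$\lambda\to0$ shows that its leading term is optimal within a factor $4\sqrt3$,
for every depth and every choice of norm bounds.

The next example shows that the size of $\bs b$, and not only that of $\bs h^0$,
has to enter a dimension-free bound.

\begin{proposition}[Biases below the threshold]\label{prop:width}
Let $L=2$, $B_0=2$ and $B_1=B_2=\lambda=1$. For every $m$ there is a problem with
$\|\bs h^0\|_1\le B_0$ and $\GE(\HH_I^2)\ge1/5$.
\end{proposition}

\section{Conclusion}

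Soft-thresholding lowers the RC by at least the correlation between the random
signs and the clipped part of a maximizer. Monotonicity of the maximizer makes
this correlation nonnegative, and one recursion carries it through the network.
The bias can be dropped at the output layer and at symmetric layers, but not in
general. With unit norm bounds and a bounded bias in every layer, the worst-case
GE grows linearly with the depth.

\appendix
\section{Supplementary Material}

Sections~\ref{app:lemma} and~\ref{app:ge} prove the upper bounds,
Section~\ref{app:lower} proves the lower bounds, and Section~\ref{app:standard}
recalls the standard argument behind \eqref{eq:sym}.

\subsection{Rademacher complexity of the soft threshold}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:st}]
Since $\bs f=\ST(\bs f)+\CL(\bs f)$,
\[
r(F)\ge\E\ip{\bs\epsilon}{\bs f^{\bs\epsilon}}=r(\ST(F))+\lambda T(F).
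\]
Averaging the $i$th term of \eqref{eq:T} over $\epsilon_i$ gives
\[
T(F)=\sum_{i=1}^m\E\,\frac{\CL(u_i)-\CL(v_i)}{2\lambda}.
\]
Each fraction is at most $1$, and equals $1$ if $u_i>\lambda$ and $v_i<-\lambda$.
It remains to show that it is nonnegative, for which $u_i\ge v_i$ suffices.

Give $\R^2$ the lexicographic order $\succeq$, which is preserved by addition, and
let $\Phi(t)=(\ST(t),\CL(t))$. The entries of $\Phi$ are nondecreasing and sum to
$t$, so $\Phi$ is strictly increasing. By definition, $\bs f^{\bs\epsilon}$
maximizes $\sum_k\epsilon_k\Phi(f_k)$. Fix the signs other than $\epsilon_i$, and
let $p$ and $q$ be the values of $\sum_{k\ne i}\epsilon_k\Phi(f_k)$ at the
maximizers for $\epsilon_i=+1$ and $\epsilon_i=-1$. Comparing each maximizer with
the other,
\[
\Phi(u_i)+p\succeq\Phi(v_i)+q,\qquad -\Phi(v_i)+q\succeq-\Phi(u_i)+p .
\]
Adding gives $\Phi(u_i)\succeq\Phi(v_i)$, so $u_i\ge v_i$.
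\end{proof}

\subsection{Generalization error bounds}\label{app:ge}

\begin{proof}[Proof of Theorem~\ref{thm:ista}]
Fix the sample. Let $\rho_l=N(\bs h^l)$ for $l<L$, and let $\rho_L=R(\bs h^L)$. By
\eqref{eq:fixed}, $\rho_0\le B_0\sqrt m$. We claim that
\begin{equation}\label{eq:rec}
\rho_l\le B_l\rho_{l-1}+\beta_l\sqrt m-\lambda T^{(l)},\qquad1\le l\le L .
\end{equation}
In a symmetric layer $F(\bs h^l)=F_j(\bs h^l)$ for every $j$, so
$\rho_l=R(\bs h^l)$, as in the last layer. For these layers,
Lemma~\ref{lem:st} applied to each $F_j(\bs a^l)$, followed by \eqref{eq:fixed}
and \eqref{eq:rules}, gives
\[
\rho_l+\lambda T^{(l)}\le R(\bs a^l)=R(\bs W^l\bs h^{l-1})\le B_l\rho_{l-1}.
\]
For the other layers we use $F(\bs h^l)=\ST(F(\bs a^l))$, which holds because
$\ST$ is odd. The same three facts give
\[
\rho_l+\lambda T^{(l)}\le N(\bs a^l)\le B_l\rho_{l-1}+\beta_l\sqrt m .
\]
This proves \eqref{eq:rec}. Dividing it by $P_l$ and summing over the layers,
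\[
0\le\frac{\rho_l}{P_l}
\le\bar B_0\sqrt m-\lambda\sum_{k=1}^l\frac{T^{(k)}}{P_k}
=\frac{mG_I^l}{P_l}.
\]
Thus $G_I^l=B_lG_I^{l-1}-\lambda T^{(l)}/m$ is nonnegative. Together with
$0\le T^{(l)}\le m$ from Lemma~\ref{lem:st}, this is the stated range. The case
$l=L$ and \eqref{eq:sym} give the bound on the GE.\footnote{The $T^{(l)}$ are
measurable in the sample. The quantity
$\ip{\bs\epsilon}{\CL(\bs f^{\bs\epsilon})}$ is the maximum of a continuous
function over the maximizers of another on a fixed compact parameter set. It is
therefore upper semicontinuous in the bias vectors.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admm}]
Let $\sigma_l=N(\bs z^l)+N(\bs u^l)+N(\bs b)$, so that $\sigma_0\le B_0\sqrt m$.
By \eqref{eq:rules} and Lemma~\ref{lem:st},
\begin{align*}
N(\bs h_A^l)&\le(B_l+1)\sigma_{l-1},\\
N(\bs z^l)&\le(B_l+1)\sigma_{l-1}-\lambda T^{(l)},\\
N(\bs u^l)+N(\bs b)&\le\sigma_{l-1}+\gamma N(\bs h_A^l)+\gamma N(\bs z^l).
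\end{align*}
Since $1+(1+2\gamma)(B_l+1)\le\tilde B_l$, these imply
$\sigma_l\le\tilde B_l\sigma_{l-1}-\tilde\lambda T^{(l)}$. By induction
$0\le\sigma_l\le mG_A^l$, which gives the range of $T^{(l)}$ as before. Finally,
$R(\bs h_A^L)\le N(\bs h_A^L)\le m\tilde B_LG_A^{L-1}$, and \eqref{eq:sym}
applies.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

Let $\bs E_{jk}$ be the matrix with a $1$ in position $(j,k)$ and zeros elsewhere.

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Take $\bs A=(1\ \ 0)$, so that $\bs b=(y,0)$, and let
$M=\max_{\mathcal W}|h_2^L(1)|$. Negating the second row of $\bs W^L$ negates
$h_2^L(1)$, so both $M$ and $-M$ are attained. Let $\xi$ be a uniform sign. Let
the noise $e$ be either an independent uniform sign or the constant $1$, and put
$\bs x=(0,M\xi e)$. Then $y=e$. The network is odd in $y$, so its loss is
\[
\tfrac12\big(|h_1^L(1)|+|h_2^L(1)-M\xi|\big)
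=\tfrac12\big(|h_1^L(1)|+M-\xi h_2^L(1)\big).
\]
With $Z=\sum_i\xi_i$ we obtain $L_{\mathcal D}-L_S=Zh_2^L(1)/(2m)$, and hence
$\GE(\HH_I^L)=M\,\E|Z|/(2m)$. Since $\E Z^2=m$ and $\E Z^4\le3m^2$, H\"older's
inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{m/3}$.

To bound $M$, take $\bs W^l=B_l\bs E_{11}$ for $l<L$ and $\bs W^L=B_L\bs E_{21}$.
At $y=1$ we have $h_1^0=1-\lambda$ and $h_1^l=B_lh_1^{l-1}+1-\lambda$ for
$1\le l<L$. Therefore $B_Lh_1^{L-1}=(1-\lambda)KP_L$, and
$M\ge(1-\lambda)KP_L-\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Take $n_x=2n$, $\bs A=(\bs I_n\ \ \bs 0)$, $\bs x=\bs 0$ and
$\bs e=(3,\xi_2,\dots,\xi_n)$, with independent uniform signs $\xi_j$. Then
$\bs h^0=(2,0,\dots,0)$. For $2\le j\le n$, take $\bs W^1=\bs E_{j1}$ and
$\bs W^2=\sum_{k>n}\bs E_{kj}$. Then $h_j^1=1+\xi_j$, the last $n$ outputs equal
$\mathbf 1[\xi_j=1]$, and the loss is $1/n+\mathbf 1[\xi_j=1]/2$. If $\xi_j=-1$ in
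all $m$ samples, this network has $L_{\mathcal D}-L_S=1/4$. The network with zero
weights always has $L_{\mathcal D}-L_S=0$. Hence
\[
\GE(\HH_I^2)\ge\tfrac14\big(1-(1-2^{-m})^{n-1}\big),
\]
which exceeds $1/5$ for large $n$.
\end{proof}

\subsection{Symmetrization and contraction}\label{app:standard}

We recall the usual proof \citep{MZ,SSBD} of the contraction principle of
\citet{LT}. We carry along a remainder $d$, which is zero in the application to
\eqref{eq:sym}.

Let $F\subset\R^m$ be nonempty and compact, and let $d:\R^2\to[0,\infty)$ be lower
semicontinuous. Suppose that $|\phi_i(u)-\phi_i(v)|\le u-v-2d(u,v)$ whenever
$u\ge v$. Put
\[
s_i(\bs f)=\sum_{k<i}\epsilon_kf_k+\sum_{k>i}\epsilon_k\phi_k(f_k),\qquad
r_i=\E\max_{\bs f\in F}
\Big(\sum_{k\le i}\epsilon_kf_k+\sum_{k>i}\epsilon_k\phi_k(f_k)\Big).
\]
For each $i$ and each choice of the other signs, let $(\bs f^*,\bs g^*)$ maximize
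the upper semicontinuous function $f_i-g_i-2d(f_i,g_i)+s_i(\bs f)+s_i(\bs g)$ on
$F\times F$. Averaging over $\epsilon_i$, and then using the symmetry between
$\bs f$ and $\bs g$,
\begin{align*}
2r_{i-1}
&=\E\max_{\bs f,\bs g}\big(\phi_i(f_i)-\phi_i(g_i)+s_i(\bs f)+s_i(\bs g)\big)\\
&=\E\max_{f_i\ge g_i}\big(|\phi_i(f_i)-\phi_i(g_i)|+s_i(\bs f)+s_i(\bs g)\big)\\
&\le\E\big(f_i^*-g_i^*-2d(f_i^*,g_i^*)+s_i(\bs f^*)+s_i(\bs g^*)\big)
\le2r_i-2\,\E\,d(f_i^*,g_i^*).
\end{align*}
Summing over $i$ gives
\begin{equation}\label{eq:contr}
\E\max_{\bs f\in F}\sum_i\epsilon_i\phi_i(f_i)
\le r(F)-\sum_i\E\,d(f_i^*,g_i^*).
\end{equation}

\begin{proof}[Proof of \eqref{eq:sym}]
Let $\Loss_i$ and $\Loss_i'$ be the losses on the $i$th example of $S$ and of an
independent copy of $S$. Jensen's inequality and the exchangeability of each pair
give
\[
m\,\GE(\HH)\le\E\max_{\mathcal W}\sum_i(\Loss_i'-\Loss_i)
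=\E\max_{\mathcal W}\sum_i\epsilon_i(\Loss_i'-\Loss_i)
\le2\,\E\max_{\mathcal W}\sum_i\epsilon_i\Loss_i .
\]
Now maximize separately for each output coordinate $j$, and apply
\eqref{eq:contr} to $F_j(\bs h)$ with $\phi_i=\ell(\cdot,x_{i,j})$ and $d=0$.
\end{proof}

\paragraph{The original count.}
Take $\phi_i=\ST$ and $d(u,v)=\lambda\mathbf 1[u>\lambda,\ v<-\lambda]$. This
choice is allowed, since for $u\ge v$ we have
$|\ST(u)-\ST(v)|=u-v-(\CL(u)-\CL(v))$. Then \eqref{eq:contr} reads
$r(\ST(F))\le r(F)-\lambda T'(F)$, where
\[
T'(F)=\sum_i\Pr(f_i^*>\lambda,\ g_i^*<-\lambda)\in[0,m]
\]
is the count constructed in the proof of Lemma~1 of \citet{SARE}.
Section~\ref{app:ge} uses only this inequality and this range. Hence
Theorems~\ref{thm:ista} and~\ref{thm:admm} also hold with $T'$ in place of $T$,
for any measurable choice of the maximizers.

\end{document}
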